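# Stability of the randomized block Gram–Schmidt process without a probabilistic model of rounding errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balabanov and Grigori proved that the randomized block Gram–Schmidt process (RBGS) is stable on an $n\times m$ matrix $W$ when the unit roundoff satisfies $u\lesssim m^{-2}\operatorname{cond}(W)^{-1}$. Their theorem needs sketches computed in a precision finer by a factor $m^{1/2}n^{3/2}$, and a hypothesis that is justified by modelling rounding errors as random variables. We remove both requirements. With pairwise summation, and up to logarithms and the square root of the word length, we also replace $m^2$ by $m$ for Rademacher sketches and by $m^{3/2}$ for subsampled Hadamard sketches. The first exponent is optimal under our assumptions on the arithmetic.

The main tool is an embedding theorem for computations that depend on their own sketch. A Rademacher matrix with $\widetilde O(mb/\varepsilon^2)$ rows embeds any subspace of dimension $O(m)$ selected after $O(m)$ adaptive products stored in $b$-bit words, and this size is optimal up to logarithms. For these matrices, this answers the question of Balabanov and Grigori on the embedding of the computed Krylov space.

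## 1. Introduction

Consider a tall matrix $W\in\mathbb R^{n\times m}$ whose columns arrive in blocks, and a random matrix $\Theta\in\mathbb R^{k\times n}$ with $k\ll n$. The RBGS process of Balabanov and Grigori [1], which extends their single-vector algorithm [2], computes
$$W=QR,$$
with $R$ upper triangular and $\Theta Q$ orthonormal. If $\Theta$ nearly preserves norms on the range of $Q$, then $Q$ is well conditioned and can serve as a basis in Krylov methods. See [3] for a survey.

Let $S$ be the computed sketch of $Q$. The main result of [1], Theorems 3.2 and 3.4 there, gives
$$\|I-S^TS\|_F\le 20\,u\,m^2\operatorname{cond}(W),\qquad \|W-QR\|_F\le 4\,u\,m^{3/2}\|W\|_F,$$
provided that $u\le10^{-3}m^{-2}\operatorname{cond}(W)^{-1}$ and the sketches are computed with a unit roundoff of at most $10^{-2}m^{-1/2}n^{-3/2}u$. It also assumes that $\Theta$ does not amplify the rounding errors. This is a real restriction: those errors depend on $\Theta$, and $\|\Theta\|\ge\sqrt{n/k}$ for the usual sketches. In [1, 2] the assumption is derived from the model of mean-independent rounding errors [4], which deterministic arithmetic need not obey. In the Arnoldi iteration $W$ itself depends on $\Theta$, and the embedding of the computed Krylov space is left open in the conclusion of [1].

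Later analyses meet the same dependence. The $n$-independent bounds for randomized Cholesky QR in [5] use the same probabilistic model. The bounds in [6, 7] hold for worst-case rounding but contain powers of $n$. For a different algorithm, randomized Householder QR, Grigori and Timsit [8] obtain errors of order $m^{3/2}u$ whatever the conditioning of $W$, with a precision gap only logarithmic in $n$. They assume that certain backward errors are sketched as if they were independent of $\Theta$ [8, Remark 4.8]. The embedding of the computed Krylov basis is also an assumption in the recent work [9].

We prove the stability of RBGS when $\Theta$ is the only source of randomness. The table shows the factor $F$ for which $uF\operatorname{cond}(W)\lesssim1$ guarantees $\|I-S^TS\|_F\lesssim uF\operatorname{cond}(W)$. Its last two rows omit powers of $\log(n/\delta)$ and a factor $\sqrt b$, where $\delta$ is the failure probability and $b$ is the word length.

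| Result | Roundoff of the sketches | Random rounding model | $F$, any summation order | $F$, pairwise summation |
|---|---|---|---|---|
| [1], two precisions | $u\,m^{-1/2}n^{-3/2}$ | yes | $m^2$ | $m^2$ |
| [1], one precision | $u$ | not needed | $m^{5/2}n^{3/2}$ | $m^{5/2}n^{3/2}$ |
| Theorem 3.3, Hadamard | $u$ | no | $m^2$ | $m^{3/2}$ |
| Theorem 3.3, Rademacher | $u$ | no | $m^{3/2}$ | $m$ |

The summation order refers to the linear combinations of columns of $Q$. In our analysis the sketches are always accumulated pairwise, as the fast Hadamard transform does by construction. The small factorizations, whose cost does not depend on $n$, use a finer precision as in [1]. We need no more rows than are required to embed $W$. Both exponents in the last row are optimal in our arithmetic model (Proposition 3.4). With a Rademacher sketch of $\widetilde O(mb)$ rows we also cover blocks that depend on earlier output, including the Arnoldi iteration (Theorem 4.1).

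Linear sketches can be defeated by adaptively chosen inputs [10, 11]. A standard remedy is a union bound over all outcomes of the computation [12, 13], and we use it for Hadamard sketches. It charges for all $m^2b$ bits of $R$. For Rademacher sketches we show that one pays only for the $O(mb)$ bits disclosed by a single row of $\Theta$. The proof combines the rectangle property of communication protocols [14] with Lieb's concavity theorem [15], which Tropp [16] used for matrix concentration. The dimension is removed by the trace device of Hsu, Kakade and Zhang [17]. We have not found the resulting inequality in the literature.

Section 2 recalls the algorithm. Section 3 states the stability and embedding results with their lower bounds, and Section 4 treats the Arnoldi iteration. The proofs are collected in Section 5, and Section 6 lists what remains open.

### 1.1. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. As in [1], $W_{(i)}$ is the $i$-th block of columns of $W$, $W_{(1:i)}$ consists of the first $i$ blocks, and $R_{(i,j)}$ is a block of $R$. Columns are denoted by the corresponding lowercase letters. The symbols $C$, $c$, $O(\cdot)$ and $\lesssim$ involve only absolute constants. Throughout,
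$$2\le m\le k\le n,\qquad 0<\delta\le\tfrac12,\qquad \ell=\ln(2k/\delta),\qquad h=\lceil\log_2n\rceil .$$

A random variable $\xi$ is *$a$-subgaussian* if $\mathbb E e^{t\xi}\le e^{a^2t^2/2}$ for all real $t$. Then $\mathbb P(|\xi|>ax)\le2e^{-x^2/2}$. In a sum, the parameters add in squares if the terms are independent, and linearly otherwise. If $\xi'$ is symmetric and $|\xi'|\le\gamma|\xi|$, then $\xi'$ is $\gamma a$-subgaussian, because $\mathbb Ee^{t\xi'}=\mathbb E\cosh(t\xi')$.

If $\theta$ is uniform on $\{\pm1\}^n$ and $\|\Psi\|\le a$, then
$$\mathbb E\exp\frac{\|\Psi\theta\|^2}{4a^2}\le\exp\frac{\|\Psi\|_F^2}{2a^2}.\tag{1.1}$$
To check this standard bound, let $\lambda=1/(4a^2)$ and let $g$ be a standard Gaussian vector. The left side equals $\mathbb Ee^{\sqrt{2\lambda}\langle\Psi^Tg,\theta\rangle}$, which is at most $\mathbb Ee^{\lambda\|\Psi^Tg\|^2}=\prod_j(1-2\lambda\sigma_j(\Psi)^2)^{-1/2}$. Now use $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$.

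### 1.2. Random sketching

The matrix $\Theta$ is an *$\varepsilon$-embedding* for a subspace $V$, or for a matrix with range $V$, if
$$\bigl|\|\Theta v\|^2-\|v\|^2\bigr|\le\varepsilon\|v\|^2\quad\text{for all }v\in V.$$
We denote the rows of $\sqrt k\,\Theta$ by $\theta_1,\dots,\theta_k$ and consider the two families used in [1].

- For a *Rademacher matrix*, the $\theta_i$ are independent and uniform on $\{\pm1\}^n$.
- A *subsampled randomized Hadamard transform* (SRHT) is $\Theta=\Phi D$. Here $D$ is diagonal with independent random signs, and $\sqrt k\,\Phi$ consists of $k$ independently and uniformly sampled rows of the $\pm1$ Walsh–Hadamard matrix of order $2^h$. Vectors are padded with zeros.

For fixed $\varepsilon$, a given $W$ is embedded with probability $1-\delta$ using $O(m+\log(1/\delta))$ rows in the first case and $O((m+\log(n/\delta))\log(m/\delta))$ rows in the second [1, Section 1.3].

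## 2. RBGS process

Let $W=[W_{(1)},\dots,W_{(p)}]$. We study the process of [1] with sketched Cholesky QR inside the blocks, in both of its versions.

**Algorithm 2.1 (RBGS [1]).** For $i=1,\dots,p$:

1. $P_{(i)}=\Theta W_{(i)}$.
2. $R_{(1:i-1,i)}=\arg\min_Y\|S_{(1:i-1)}Y-P_{(i)}\|_F$.
3. $Q'_{(i)}=W_{(i)}-Q_{(1:i-1)}R_{(1:i-1,i)}$.
4. Set $Z_{(i)}=\Theta Q'_{(i)}$ (explicit version) or $Z_{(i)}=P_{(i)}-S_{(1:i-1)}R_{(1:i-1,i)}$ (one-synchronization version). Let $R_{(i,i)}$ be the R factor of $Z_{(i)}$, with nonnegative diagonal. Solve $Q_{(i)}R_{(i,i)}=Q'_{(i)}$ by substitution.
5. $S_{(i)}=\Theta Q_{(i)}$.

From now on these letters denote the *computed* matrices, except that in the one-synchronization version $Z_{(i)}$ is the exact value of its defining expression. A *breakdown* is a zero pivot in the substitution, and it ends the run. We regard each column of $Q$ as being sketched as soon as it is available, which changes no computed value. The errors of interest are
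$$E'_{(i)}=Q'_{(i)}-\bigl(W_{(i)}-Q_{(1:i-1)}R_{(1:i-1,i)}\bigr),\qquad E=QR-W,$$
together with the two indicators from [1],
$$\Delta=\|I-S^TS\|_F,\qquad\widetilde\Delta=\|P-SR\|_F/\|P\|_F.$$

## 3. Stability analysis

### 3.1. Assumptions

The working unit roundoff is $u\le1/10$. Sketches are accumulated with a unit roundoff $u_{sk}\le1/h$, which may equal $u$. By *pairwise summation* we mean that the terms are added in disjoint pairs fixed in advance, round after round, with one term carried over when their number is odd.

**Assumptions 3.1.** Every step returns a fixed function of its operands, and $\Theta$ is accessed only through the sketches. Moreover:

**(A1) Long vectors.** Step 3 adds up $w_j$ and the products $(-r_{lj})q_l$ from the earlier blocks. The substitution adds up $q'_j$ and the products $(-r_{lj})q_l$, $l<j$, from the current block, and divides by $r_{jj}$. Each scalar operation has relative error at most $u$, and all rows use the same order of additions. We set
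$$\tau=\sqrt m\ \text{ for pairwise summation},\qquad\tau=m\ \text{ for any other order}.$$

**(A2) Sketches.** The $i$-th entry of $\mathrm{fl}(\Theta v)$ is a function of $\theta_i$ and $v$. First $\langle\theta_i,v\rangle$ is accumulated pairwise, each addition being rounded by an odd function with relative error at most $u_{sk}$. The result $y$ is then scaled by $k^{-1/2}$ and stored, with an error of at most $3uk^{-1/2}(|y|+\|v\|)$.

**(A3) Small factorizations.** If $\|I-S_{(1:i-1)}^TS_{(1:i-1)}\|\le1/2$, there is a matrix $U_{(i)}$ with orthonormal columns such that
$$\|x_j-S_{(1:i-1)}^\dagger p_j\|\le2u\|p_j\|,\qquad\|U_{(i)}t_j-z_j\|\le2u(\|z_j\|+\|p_j\|)$$
for all corresponding columns $x_j,t_j,p_j,z_j$ of $R_{(1:i-1,i)}$, $R_{(i,i)}$, $P_{(i)}$, $Z_{(i)}$.

**(A4) Word length.** The entries of the sketches and of $R$ are stored in a format with fewer than $2^b$ finite numbers.

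As usual, runs with overflow or underflow are disregarded. Formally, (A1)–(A3) refer to an unbounded exponent range. A claim holds "with probability $1-\delta$" if the runs that stay within the format and violate the claim have probability at most $\delta$.

Every IEEE rounding mode satisfies (A1). So does stochastic rounding, after conditioning on its random bits. Rounding to nearest is odd, so (A2) holds for the fast Walsh–Hadamard transform and for pairwise inner products. Assumption (A3) holds if Householder QR is run with unit roundoff $u/\operatorname{poly}(k)$ and $R$ is then rounded to the working format [18, Theorems 19.4 and 20.3]. None of the assumptions concerns the direction or the distribution of an error.

### 3.2. Effect of random sketching on rounding errors

Define
$$\begin{aligned}
&\text{Rademacher:}&&L=mb+\ell,&&\alpha=1+\sqrt{L\ell/k},\\
&\text{SRHT:}&&L=m^2b+\ell,&&\alpha=1+\sqrt L\,\min\{1,\ k^{-1/2}\ln^2(2n/\delta)\},
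\end{aligned}$$
and in both cases
$$\omega=\alpha\tau u+h\sqrt L\,u_{sk}.\tag{3.1}$$
The next result takes the place of the probabilistic rounding model. It needs no condition on $W$.

**Proposition 3.2.** *Let $W$ be fixed. Under Assumptions 3.1, with probability $1-\delta$,*
$$\|\Theta v\|\le C\alpha\|v\|\tag{3.2}$$
*for every column $v$ of $W,Q',Q,E',E$ that occurs in the run, and*
$$\|\mathrm{fl}(\Theta v)-\Theta v\|\le C\bigl(\alpha u+h\sqrt L\,u_{sk}\bigr)\|v\|\tag{3.3}$$
*for every vector $v$ that is sketched.*

*Proof.* See Section 5.2.

### 3.3. Stability guarantees of RBGS algorithm

**Theorem 3.3.** *Consider either version of Algorithm 2.1 under Assumptions 3.1, with a fixed $W$ and a Rademacher or SRHT matrix $\Theta$. Suppose that*
$$\eta:=\omega\sqrt m\,\operatorname{cond}(W)\le c.$$
*With probability $1-\delta$ the following holds. If $\Theta$ is an $\varepsilon$-embedding for $W$ with $\varepsilon\le1/2$, then there is no breakdown, $\Theta$ is an $(\varepsilon+C\eta)$-embedding for $Q$, and*
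$$\Delta\le C\eta,\qquad\widetilde\Delta\le C\omega\sqrt m,\tag{3.4}$$
$$\|w_j-Qr_j\|\le C\tau u\|w_j\|\qquad(1\le j\le m),\tag{3.5}$$
$$(1+\varepsilon)^{-1/2}-C\eta\le\sigma_{\min}(Q)\le\sigma_{\max}(Q)\le(1-\varepsilon)^{-1/2}+C\eta.\tag{3.6}$$

*Proof.* See Section 5.3.

For pairwise summation and $u_{sk}=u$, the inequality $k\ge m$ gives
$$\eta\lesssim u\operatorname{cond}(W)\cdot\begin{cases}\sqrt{m(mb+\ell)}\,\bigl(\sqrt\ell+\log_2n\bigr)&\text{(Rademacher)},\\[2pt]\sqrt{m(m^2b+\ell)}\,\ln^2(2n/\delta)&\text{(SRHT)}.\end{cases}$$
Another summation order costs at most a further factor $\sqrt m$. These are the entries of the table in Section 1.

The condition on $u$ can also be made free of $n$, as it is in [1]. It suffices to take $u_{sk}\le u/h$ and, for the SRHT, $k\ge m\ln^4(2n/\delta)$. The required gap between the two precisions is thus $\log_2n$ instead of $m^{1/2}n^{3/2}$. Note also that (3.5) holds column by column, with $\sqrt m$ or $m$ in place of $m^{3/2}$.

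For a Rademacher matrix with $k\ge L\ell$ and $u_{sk}\le\tau u/(h\sqrt L)$, all logarithms disappear and $\Delta\lesssim\tau\sqrt m\,u\operatorname{cond}(W)$. This bound cannot be improved under Assumptions 3.1. Call the arithmetic in (A1) *biased* if an operation with exact result $y$ returns a value in $[y+u|y|/4,\ y+u|y|]$. An example is to round $y+u|y|/2$ to nearest with unit roundoff $u/8$.

**Proposition 3.4.** *Let $m=2d\ge C$, where $d$ and $n$ are powers of four, and let $\Theta$ be a Rademacher matrix with $k\ge CL\ell$. Run Algorithm 2.1 with two equal blocks, $u_{sk}=0$ and a biased arithmetic. Let the summation be pairwise, or from left to right starting with $w_j$. For every power of two $\kappa$ with $C\le\kappa\le c/(\tau\sqrt m\,u)$, there is a fixed $W$ with $2\kappa\le\operatorname{cond}(W)\le3\kappa$ such that, with probability $1-\delta$,*
$$\Delta\ge c\,\tau\sqrt m\,u\operatorname{cond}(W),\qquad\|W-QR\|_F\ge c\,\tau u\|W\|_F.$$

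*Proof.* See Section 5.4.

### 3.4. Epsilon embedding property

The Rademacher case of Proposition 3.2 follows from a result that does not refer to any particular algorithm or arithmetic.

**Definition 3.5.** An *$(N,b)$-procedure* works in $N$ rounds. In round $j$ it chooses a map $f_j$ from $\{\pm1\}^n$ to a set of $2^b$ symbols, and receives the answers $f_j(\theta_1),\dots,f_j(\theta_k)$. At the end it chooses a subspace $V\subset\mathbb R^n$ with $\dim V\le N$. Each choice is an arbitrary fixed function of the earlier answers.

A floating-point product $\Theta v$ is one such round, however it is rounded.

**Theorem 3.6.** *Let $\Theta$ be a Rademacher matrix, let $N\le3k$ and $b\ge1$ be positive integers, and put $z=(Nb+\ell)\ell/k$. For every $(N,b)$-procedure, the following statements hold together with probability at least $1-\delta$.*

*(i) For all $v\in V$, we have $\bigl|\|\Theta v\|^2-\|v\|^2\bigr|\le C(\sqrt z+z)\|v\|^2$.*

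*(ii) Suppose that, along with $f_j$, the procedure chooses a function $g_j$ that is $1$-subgaussian under the uniform law on $\{\pm1\}^n$. Then $|g_j(\theta_i)|\le C\sqrt{Nb+\ell}$ for all $i,j$.*

*Proof.* See Section 5.1.

Hence $k\ge C\varepsilon^{-2}(Nb+\ell)\ell$ rows give an $\varepsilon$-embedding for $V$, whatever the value of $n$. For smaller $k$, part (i) still limits the amplification on $V$, and this is all that Theorem 3.3 uses. The word length cannot be dropped from the bound, even for IEEE arithmetic, where the significand takes up more than half of the word.

**Proposition 3.7.** *Let $\Theta$ be a Rademacher matrix with $k$ a power of four. Suppose that sketches are computed by rounding to nearest with a significand of $t\ge4$ bits, and let $n_0=Nt\le n$. From the sketches of $N$ fixed vectors one can determine a floating-point vector $v\ne0$ such that, with probability at least $1-8/(n_0-1)$,*
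$$\bigl|\|\Theta v\|^2-\|v\|^2\bigr|\ge\sqrt{\frac{n_0-1}{8k}}\,\|v\|^2.$$

*Proof.* See Section 5.4.

## 4. Randomized block Arnoldi iteration

We call the input *adaptive* if each $W_{(i)}$ is a fixed function of the quantities computed in the first $i-1$ iterations. For such inputs the role of $\operatorname{cond}(W)$ is played by
$$\rho_i=\max\Bigl\{1,\ \|W_{(1:i)}\|\max_{j\le i}\|R_{(j,j)}^{-1}\|\Bigr\}.$$
Conditions on the diagonal blocks of $R$ are familiar from reorthogonalized block Gram–Schmidt [19]. Here no reorthogonalization is performed.

**Theorem 4.1.** *Consider either version of Algorithm 2.1 under Assumptions 3.1, with an adaptive input. Let $\varepsilon\le1/2$, and let $\Theta$ be a Rademacher matrix with $k\ge C\varepsilon^{-2}(mb+\ell)\ell$. With probability $1-\delta$:*

*(i) $\Theta$ is an $\varepsilon$-embedding for the span of all columns of $W$ and $Q$ that occur in the run, with no condition on their rank or conditioning.*

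*(ii) Whenever $i$ iterations have been completed and $\eta:=\omega\sqrt m\,\rho_i\le c$, the first $i$ blocks satisfy (3.4)–(3.6).*

In the Arnoldi iteration for a matrix $A$ we have $W_{(1)}=B$ and $W_{(i)}=\mathrm{fl}(AQ_{(i-1)})$. Part (i) is then the property left open in [1]. Part (ii) gives the following consequence.

**Corollary 4.2.** *In the setting of Theorem 4.1, let $\|B\|\le\|A\|$ and $\omega\sqrt m\le c$. Suppose that $\|\mathrm{fl}(Aq)-Aq\|\le\gamma\|A\|\|q\|$ for all $q$, with $\gamma\sqrt m\le1$. With probability $1-\delta$, if $\sigma_{\min}(R_{(i,i)})\ge C\omega\sqrt m\,\|A\|$ for all $i$, then $\operatorname{cond}(Q)\le4$ and*
$$(A+\delta A)\,Q_{(1:p-1)}=Q\,R_{(1:p,2:p)},\qquad\|\delta A\|_F\le C(\gamma+\tau u)\sqrt m\,\|A\|.$$

Both results are proved in Section 5.3. The matrix $[B,AQ_{(1:p-1)}]$ becomes ill conditioned as the GMRES residual decreases, so a bound in terms of $\operatorname{cond}(W)$ eventually gives no information. Corollary 4.2 applies until a diagonal block of $R$ becomes nearly singular.

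## 5. Proofs of propositions and theorems

### 5.1. Proof of Theorem 3.6

Let $\mu$ be the uniform measure on $\{\pm1\}^n$. We let the answers arrive one at a time. We may assume that the procedure is defined on all sequences of symbols, by extending it arbitrarily.

**Step 1: a modified run.** Put $\zeta=\delta/(8kN)$. We maintain sets $\Omega_i\ni\theta_i$, each initially equal to the whole cube. When row $i$ is due to answer in round $j$, the map $f_j$ cuts $\Omega_i$ into at most $2^b$ cells. Call a cell *light* if its measure is below $\zeta2^{-jb}$. Merge all light cells into a largest cell, which keeps its symbol. The row answers with the symbol of the resulting cell that contains $\theta_i$, and this cell becomes the new $\Omega_i$.

By induction, a largest cell is never light, and $\mu(\Omega_i)\ge\zeta2^{-jb}$ after round $j$. Thus at all times
$$\mu(\Omega_i)\ge e^{-\Lambda},\qquad\Lambda:=Nb\ln2+\ln(1/\zeta)\lesssim Nb+\ell.\tag{5.1}$$
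Also by induction, the tuples $(\theta_1,\dots,\theta_k)$ that produce a given sequence of answers form exactly the product $\Omega_1\times\dots\times\Omega_k$. Hence, *given the answers so far, the rows are independent and $\theta_i$ is uniform on $\Omega_i$.*

When $\Omega_i$ is split into $r$ nonempty parts, the conditional expectation of the new value of $1/\mu(\Omega_i)$ is $r$ times the old value. Therefore $\mathbb E[1/\mu(\Omega_i)]\le2^{(j-1)b}$ before round $j$. The conditional probability that $\theta_i$ lies in a light cell in that round is at most $2^b\zeta2^{-jb}/\mu(\Omega_i)$, and this has expectation at most $\zeta$.

So, except with probability $kN\zeta=\delta/8$, every answer is truthful and the modified run coincides with the true one. We work with the modified run from now on.

Given the answers before round $j$, inequality (5.1) yields $\mathbb P(|g_j(\theta_i)|>x)\le2e^{\Lambda-x^2/2}$. Taking $x^2=2\Lambda+2\ln(2/\zeta)$ and summing over $i,j$ proves (ii), except with probability $\delta/8$.

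**Step 2: the conditional second moments.** At any time, let
$$M_i=\mathbb E_\mu[\theta\theta^T\mid\theta\in\Omega_i]-I.$$
This matrix has zero diagonal and satisfies $M_i\succeq-I$. We bound it by the usual level-two argument. The polynomial $\varphi(\theta)=\theta^TM_i\theta$ has degree two and $\|\varphi\|_{L^2(\mu)}=\sqrt2\|M_i\|_F$. Hypercontractivity [20, Theorem 9.21] states that $\|\varphi\|_{L^q}\le(q-1)\|\varphi\|_{L^2}$ for $q\ge2$. With $q=2+\Lambda$,
$$\|M_i\|_F^2=\mathbb E_\mu[\varphi\mid\Omega_i]\le e^{\Lambda/q}\|\varphi\|_{L^q}\le\sqrt2\,e\,(1+\Lambda)\|M_i\|_F.$$
Since $|x|\le x+2$ for $x\ge-1$, we obtain
$$\|M_i\|_F\le K:=4(1+\Lambda),\qquad M_i^2\preceq K(M_i+2I).\tag{5.2}$$

**Step 3: their average.** The matrices $M_i$ are dependent, but each answer changes only one of them. Fix $\lambda$ with $|\lambda|K\le1/2$, and define
$$\Gamma=\sum_{i=1}^k\log(I+\lambda M_i).$$
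Lieb's theorem [15, Theorem 6] states that, for a fixed symmetric $H$, the map $Y\mapsto\operatorname{tr}\exp(H+\log Y)$ is concave on positive definite matrices.

When row $i$ answers, the terms of $\Gamma$ with other indices stay fixed, and the new $I+\lambda M_i$ has conditional expectation equal to the old one. By Jensen's inequality, $\operatorname{tr}e^\Gamma$ is a supermartingale. It starts at $n$, so at the end of the run $\mathbb E\operatorname{tr}e^\Gamma\le n$.

From $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we get
$$\Gamma\succeq\lambda\sum_iM_i-\lambda^2\sum_iM_i^2.\tag{5.3}$$
In particular $\operatorname{tr}\Gamma\ge-\lambda^2kK^2\ge-k/4$. The dimension $n$ therefore cancels in
$$\mathbb E\operatorname{tr}\bigl(e^\Gamma-I-\Gamma\bigr)\le k/4.$$
The function $e^x-1-x$ is nonnegative, and it is at least $e^x/2$ for $x\ge2$. Markov's inequality gives
$$\mathbb P\bigl(\lambda_{\max}(\Gamma)\ge2\ell\bigr)\le ke^{-2\ell}/2\le\delta/16.$$

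Apply this with $\lambda=\pm\lambda_0$, where $\lambda_0K=\min\{1/2,\sqrt z\}$. Let $\overline M=k^{-1}\sum_iM_i$ at the end of the run. Except with probability $\delta/8$, inequalities (5.2) and (5.3) give
$$\|\overline M\|\le\frac{2\ell}{k\lambda_0}+\lambda_0K\bigl(\|\overline M\|+2\bigr).$$
Since $\lambda_0K\le1/2$ and $K\ell/k\lesssim z$, it follows that
$$\|\overline M\|\lesssim\sqrt z+z.\tag{5.4}$$

**Step 4: the chosen subspace.** Condition on all the answers, and suppose that (5.4) holds. Now $V$ is fixed. Let the rows of $\Psi$ be an orthonormal basis of $V$, and put $\xi_i=\Psi\theta_i$. These vectors are independent, and
$$k^{-1}\sum_i\mathbb E\,\xi_i\xi_i^T=I+\Psi\overline M\Psi^T.$$
By (1.1) and (5.1), $\mathbb Ee^{\|\xi_i\|^2/4}\le e^{\Lambda+N}$.

Set $x_0=8(\Lambda+N+\ln(64k/\delta))\lesssim Nb+\ell$. For $x>x_0$ we have $x\le8e^{x/4-x_0/8}$, so
$$\mathbb E\bigl[\|\xi_i\|^2\,\mathbf 1\{\|\xi_i\|^2>x_0\}\bigr]\le\delta/(8k).$$
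Consequently the matrices $\Xi_i=\xi_i\xi_i^T\mathbf 1\{\|\xi_i\|^2\le x_0\}$ all equal $\xi_i\xi_i^T$, except with probability $\delta/8$. They satisfy
$$0\preceq\Xi_i\preceq x_0I,\qquad\Bigl\|\frac1k\sum_i\mathbb E\Xi_i-I\Bigr\|\le\|\overline M\|+\frac1k,\qquad\Bigl\|\sum_i\mathbb E\Xi_i^2\Bigr\|\le kx_0(1+\|\overline M\|).$$

The matrix Bernstein inequality [16, Theorem 1.4] concerns independent centered symmetric matrices of order at most $N$ and norm at most $x_0$. If their expected squares have a sum of norm at most $\sigma^2$, then their sum has norm at least $x$ with probability at most $2N\exp(-x^2/(2\sigma^2+2x_0x/3))$. Since $x_0\ell/k\lesssim z$, it shows that, except with probability $\delta/8$,
$$\frac1k\Bigl\|\sum_i(\Xi_i-\mathbb E\Xi_i)\Bigr\|\lesssim\sqrt{z(1+\|\overline M\|)}+z\lesssim\sqrt z+z.$$
Thus $\|\Psi\Theta^T\Theta\Psi^T-I\|\lesssim\sqrt z+z$, which is (i). The five exceptional events have total probability at most $5\delta/8$. ∎

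### 5.2. Proof of Proposition 3.2

We first consider the sketch of one fixed vector. A related cancellation, for conversion errors in sparse sketches, is used in [21].

**Lemma 5.1.** *Let $v$ be fixed and let $\theta$ be uniform on $\{\pm1\}^n$. The error in the accumulation of $\langle\theta,v\rangle$ in (A2) is $3hu_{sk}\|v\|$-subgaussian.*

*Proof.* A computed partial sum over an index set $J$ is an odd function of the signs indexed by $J$, so it is symmetric. The two operands of an addition are independent. By induction and the facts in Section 1.1, a partial sum available after $r$ rounds is $(1+u_{sk})^r\|v_J\|$-subgaussian, and $(1+u_{sk})^h\le3$.

The error of the addition that produces this partial sum is also odd. Its absolute value is at most $u_{sk}$ times that of the exact sum of the operands, so it is $3u_{sk}\|v_J\|$-subgaussian. The additions of one round involve disjoint sets $J$, so their errors have a $3u_{sk}\|v\|$-subgaussian sum. The total error is the sum over the $h$ rounds. ∎

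Let $\xi_i$ be the accumulation error in row $i$. By (A2),
$$\|\mathrm{fl}(\Theta v)-\Theta v\|\le3u(\|\Theta v\|+\|v\|)+(1+3u)\max_i|\xi_i|.$$
Hence (3.3) follows from (3.2) and
$$\max_i|\xi_i|\lesssim h\sqrt L\,u_{sk}\|v\|.\tag{5.5}$$

**Rademacher matrices.** This part of the proof also applies to adaptive inputs. Algorithm 2.1 sketches at most $3m$ vectors, and each is a function of the earlier sketches. It is therefore a $(3m,b)$-procedure: $f_j(\theta)$ is the entry stored for the row $\theta$ in the $j$-th sketch, or a spare symbol if that entry falls outside the format. If the run ends early, the remaining rounds are idle.

Let $V$ be the span of the columns of $W,Q',Q$ that occur in the run. It has dimension at most $3m$ and contains the columns of $E'$ and $E$. Theorem 3.6(i) gives
$$\bigl|\|\Theta v\|^2-\|v\|^2\bigr|\lesssim\Bigl(\sqrt{L\ell/k}+L\ell/k\Bigr)\|v\|^2\qquad(v\in V),\tag{5.6}$$
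which implies (3.2). For (5.5), apply Theorem 3.6(ii) to the accumulation errors, normalized by means of Lemma 5.1.

**SRHT.** The $j$-th columns of $W,Q',Q,E',E$ are determined by $W$ and the entries of $R$. They therefore belong to a set $\mathcal V$ of at most $5m\,2^{bm^2}$ vectors that does not depend on $\Theta$. Put $x=\ln(8k|\mathcal V|/\delta)\lesssim L$. Each $\theta_i$ is uniform on the cube. Lemma 5.1 and a union bound over $i$ and $\mathcal V$ give (5.5), except with probability $\delta/4$.

By the restricted isometry theorem for bounded orthonormal systems [22, Theorem 12.32], if $k\ge C's\ln^4(2n/\delta)$, then except with probability $\delta/4$,
$$\|\Phi y\|\le2\|y\|\quad\text{for all $y$ with at most $s$ nonzero entries}.\tag{5.7}$$
For $s=1$ this always holds. Take $s=\max\{1,\lfloor k/(C'\ln^4(2n/\delta))\rfloor\}$ and fix a $\Phi$ that satisfies (5.7).

We use the splitting of Krahmer and Ward [23]. Given a unit vector $v$, divide its coordinates, in order of decreasing magnitude, into groups $J_0,J_1,\dots$ of size $s$, the last possibly smaller. Then $\|\Phi Dv_{J_0}\|\le2$. The rest of $\Theta v$ is $\Psi\theta$, where $\theta$ is the diagonal of $D$ and $\Psi=\Phi\operatorname{diag}(v-v_{J_0})$. We have $\|\Psi\|_F\le1$, and for every $y$,
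$$\|\Psi y\|\le2\sum_{r\ge1}\|v_{J_r}\|_\infty\|y_{J_r}\|\le\frac2{\sqrt s}\sum_{r\ge1}\|v_{J_{r-1}}\|\|y_{J_r}\|\le\frac2{\sqrt s}\|y\|.$$
By (1.1), $\|\Psi\theta\|^2\le2+16x/s$ except with probability $e^{-x}$. A union bound gives $\|\Theta v\|\lesssim(1+\sqrt{L/s})\|v\|\lesssim\alpha\|v\|$ for all $v\in\mathcal V$, except with probability $\delta/4$. This is (3.2). ∎

### 5.3. Proofs of the stability guarantees

The next lemma is the running error bound for summation [18, Chapter 4], applied to whole vectors. It avoids the matrix $|Q|$, whose norm can be $\sqrt m$ times that of $Q$.

**Lemma 5.2.** *Let $w-\bar Qr$ be evaluated as in (A1), where $\bar Q$ has fewer than $m$ columns and $\tau u\le1$. The error in the result, and in every intermediate sum, has norm at most $C\tau u(\|w\|+\|\bar Q\|\|r\|)$.*

*Proof.* For a node $\nu$ of the summation tree, let $y_\nu$ be its exact value and $d_\nu$ its error. At a leaf, $\|d_\nu\|\le u\|y_\nu\|$. At a node with children $\nu',\nu''$,
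$$\|d_\nu\|\le(1+u)(\|d_{\nu'}\|+\|d_{\nu''}\|)+u\|y_\nu\|.$$
The depth is at most $2\tau$, so every error has norm at most $e^2u\sum_\nu\|y_\nu\|$.

Let $r_\nu$ be the part of $r$ that lies below $\nu$. Then $\|y_\nu\|\le\|\bar Q\|\|r_\nu\|$, with an extra term $\|w\|$ if $w$ lies below $\nu$. There are fewer than $2m$ nodes, which proves the claim for $\tau=m$.

In pairwise summation, the nodes created in round $a$ have disjoint sets of leaves, and there are at most $2^{1-a}m$ of them. This includes the leaves, with $a=0$. By the Cauchy–Schwarz inequality they contribute at most $\|w\|+\sqrt{2^{1-a}m}\,\|\bar Q\|\|r\|$. Summing over $0\le a\le\lceil\log_2m\rceil$ proves the claim for $\tau=\sqrt m$. ∎

The remaining analysis is deterministic.

**Lemma 5.3.** *Suppose that (3.2) and (3.3) hold, and that $\Theta$ is an $\varepsilon$-embedding for $W$ with $\varepsilon\le1/2$. Suppose also that one of the following holds:*

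*(a) $\rho=\operatorname{cond}(W)$;*

*(b) there is no breakdown, $\Theta$ is an $\varepsilon$-embedding for $Q$, and $\rho=\rho_p$.*

*If $\eta=\omega\sqrt m\,\rho\le c$, then the conclusions of Theorem 3.3 hold, and the singular values of $Q$ lie in $[1/2,2]$.*

*Proof.* We prove the following claim by induction on $j$: the first $j$ columns are computed without breakdown, they satisfy $\Delta\le1/2$, and their Q factor has singular values in $[1/2,2]$. The claim is vacuous for $j=0$. Assume it for $j-1$. The implied constants below do not depend on $j$ or $c$.

Restrict all matrices to their first $j$ columns, and $R$ to its leading $j\times j$ part. The last block may be incomplete, but (A3) is preserved because $R_{(i,i)}$ is triangular. The numbers $\|W\|$ and $\sigma_{\min}(W)$ continue to refer to the whole input. Write
$$R=X+T,\qquad G=S-\Theta Q,\qquad Y=P-SX,\qquad U=[U_{(1)},U_{(2)},\dots],$$
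where $T$ is the block diagonal part of $R$. The last row of $X$ vanishes, so $QX$, $SX$ and $GX$ involve only the first $j-1$ columns of $Q$, $S$ and $G$. By (3.3), these columns of $G$ have Frobenius norm $\lesssim\omega\sqrt m\le1$. We have
$$Y=\Theta(W-QX)+(P-\Theta W)-GX.\tag{5.8}$$
In the one-synchronization version $Z=Y$. In the explicit version,
$$Z=\Theta(W-QX)+\Theta E'+(Z-\Theta Q').\tag{5.9}$$

*Sizes of the factors.* Let $l\le j$. The embedding of $W$ and (3.3) give $\|p_l\|\lesssim\|w_l\|$. Then (A3) gives $\|x_l\|\lesssim\|w_l\|$, and hence $\|y_l\|\lesssim\|w_l\|$. Lemma 5.2 yields
$$\|e'_l\|\lesssim\tau u\|w_l\|,\qquad\|q'_l\|\lesssim\|w_l\|.$$
Comparing (5.8) with (5.9), and using (3.2) and (3.3), we get $\|z_l-y_l\|\lesssim\omega\sqrt m\,\|w_l\|$. So $\|z_l\|\lesssim\|w_l\|$, and (A3) gives $\|t_l\|\lesssim\|w_l\|$.

Apply Lemma 5.2 to the substitution, which uses only $q_1,\dots,q_{l-1}$, and include the error of the division. This gives $\|Qt_l-q'_l\|\lesssim\tau u\|w_l\|$. Since $e_l=e'_l+(Qt_l-q'_l)$,
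$$\|e_l\|\lesssim\tau u\|w_l\|,\qquad\|\Theta e_l\|\lesssim\omega\|w_l\|.\tag{5.10}$$
This holds for $l<j$, and for $l=j$ provided that $r_{jj}\ne0$.

On the first $j-1$ columns we have $QR=W+E$ and $\sigma_{\min}(Q)\ge1/2$, so these columns of $R$ have spectral norm $\lesssim\|W\|$. Adding the last column and using $\|T\|\le\|R\|$, we obtain
$$\|R\|+\|T\|+\|X\|\lesssim\|W\|.\tag{5.11}$$

*The sketched projection.* Put $\beta=\omega\sqrt m\,\|W\|$, and write $F_1\approx F_2$ if $\|F_1-F_2\|_F\lesssim\beta$. Define $Y^0$ by
$$Y^0_{(i)}=\bigl(I-S_{(1:i-1)}S_{(1:i-1)}^\dagger\bigr)P_{(i)},\qquad\text{so that}\qquad S_{(1:i-1)}^TY^0_{(i)}=0.$$
By (5.11), $GX\approx0$. The other error terms in (5.8) and (5.9) have columns of norm $\lesssim\omega\|w_l\|$. By (A3), so do $UT-Z$ and $Y-Y^0$. Therefore
$$UT\approx Z\approx\Theta(W-QX)\approx Y\approx Y^0.\tag{5.12}$$

*Pivots and embedding.* We claim that $T$ is invertible and that
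$$\beta\|T^{-1}\|\le2\eta,\qquad\Theta\text{ is an $(\varepsilon+O(\eta))$-embedding for }Q.\tag{5.13}$$
In case (b) this follows from the hypotheses.

In case (a) we have $\beta=\eta\,\sigma_{\min}(W)$. Fix a block $i$ and a unit vector $a$, and put $a'=-R_{(1:i-1,1:i-1)}^{-1}R_{(1:i-1,i)}\,a$. Then
$$(W-QX)_{(i)}\,a=W_{(1:i)}\begin{bmatrix}a'\\a\end{bmatrix}+E_{(1:i-1)}\,a'.$$
The stacked vector has norm at least $\max\{1,\|a'\|\}$. By (5.10) for the earlier blocks, the sketch of the right side has norm at least $(2^{-1/2}-O(\eta))\sigma_{\min}(W)$. Since $U_{(i)}$ has orthonormal columns, (5.12) gives $\sigma_{\min}(R_{(i,i)})\ge\sigma_{\min}(W)/2$ for small $c$.

This proves the first part of (5.13). It also excludes a breakdown, so (5.10) holds for $l=j$. For every $y$ we now have $\|Ey\|+\|\Theta Ey\|\lesssim\beta\|y\|\le\eta\|Wy\|$. As $Q$ has the same range as $W+E$, the second part of (5.13) follows.

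*Orthogonality.* We have $\Theta QT=\Theta(W-QX)+\Theta E\approx\Theta(W-QX)$. Multiplying (5.12) by $T^{-1}$ gives
$$\|\Theta Q-U\|_F+\|\Theta Q-Y^0T^{-1}\|_F\lesssim\eta.$$
In particular $\|\Theta q_j\|\le1+O(\eta)$, so $\|q_j\|\le2$ by (5.13). Now (3.3) gives $\|G\|_F\lesssim\omega\sqrt m\le\eta$ for all $j$ columns. Thus
$$S=U+F=Y^0T^{-1}+F',\qquad\|F\|_F+\|F'\|_F\lesssim\eta.$$
The first representation gives $\|I-S_{(i)}^TS_{(i)}\|_F\le3\|F_{(i)}\|_F$. Since $T$ is block diagonal, the second gives
$$S_{(1:i-1)}^TS_{(i)}=S_{(1:i-1)}^TF'_{(i)},$$
where $\|S_{(1:i-1)}\|^2\le3/2$. Summing squares over all blocks of $I-S^TS$, we find
$$\Delta^2\le9\|F\|_F^2+3\|F'\|_F^2\lesssim\eta^2.$$
The singular values of $\Theta Q=S-G$ are therefore $1+O(\eta)$. Together with (5.13) this gives (3.6), and for small $c$ it closes the induction.

At $j=m$, inequality (3.5) is contained in (5.10). Finally,
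$$P-SR=(P-\Theta W)-\Theta E-GR\approx0,$$
and $\|P\|_F\ge\|W\|/2$. This gives the bound on $\widetilde\Delta$. ∎

**Proof of Theorem 3.3.** Combine Proposition 3.2 with Lemma 5.3(a). ∎

**Proof of Theorem 4.1.** Section 5.2 shows that (3.2), (3.3) and (5.6) hold for adaptive inputs with probability $1-\delta$. For the stated $k$, inequality (5.6) gives (i). For (ii), apply Lemma 5.3(b) to the first $i$ blocks. Its proof uses $m$ only as an upper bound on the number of columns. ∎

**Proof of Corollary 4.2.** If $\|Q_{(1:i-1)}\|\le2$, then
$$\|W_{(1:i)}\|\le\|B\|+2\|A\|+2\gamma\sqrt m\,\|A\|\le5\|A\|.$$
For large $C$, the hypothesis on the diagonal blocks gives $\omega\sqrt m\,\rho_i\le c$. By Lemma 5.3(b), the singular values of $Q_{(1:i)}$ lie in $[1/2,2]$. By induction this holds for $i=p$.

By (3.5), every column of $F=QR_{(1:p,2:p)}-AQ_{(1:p-1)}$ has norm $\lesssim(\gamma+\tau u)\|A\|$. Take $\delta A=FQ_{(1:p-1)}^\dagger$. ∎

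### 5.4. Proofs of the lower bounds

**Proof of Proposition 3.4.** Let $[A,A']$ be the first $2d$ columns of the orthogonal Walsh–Hadamard matrix of order $n$, split into equal halves. Thus $a_1=n^{-1/2}\mathbf 1$. Let $H$ be the orthogonal Walsh–Hadamard matrix of order $d$ for pairwise summation, and let $H=I$ for left-to-right summation. Set
$$W=[\,A,\ \ AH+\kappa^{-1}A'\,].$$
Its singular values are those of $\begin{bmatrix}1&1\\0&1/\kappa\end{bmatrix}$, each repeated $d$ times. So $2\kappa\le\operatorname{cond}(W)\le3\kappa$ and $\|W\|\le2$.

Put $\nu=\tau\sqrt m\,u$, and let $\zeta$ be a small absolute constant. We work on the event of Section 5.2. With suitable constants in the statement, $\alpha\le2$, the numbers $\eta$, $\nu\kappa$ and $1/\kappa$ are at most $\zeta$, and $\Theta$ is a $\zeta$-embedding for the space $V$ of (5.6). By Lemma 5.3(a), $\|E\|_F\lesssim\nu$ and the singular values of $Q$ are $1+O(\zeta)$.

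Write $T_1=R_{(1,1)}$, $T_2=R_{(2,2)}$ and $X_2=R_{(1,2)}$. Since $Q_{(1)}T_1=A+E_{(1)}$, the singular values of $T_1$ are $1+O(\zeta)$, and hence so are its diagonal entries. Moreover,
$$Q_{(1)}(X_2-T_1H)+Q_{(2)}T_2=\kappa^{-1}A'+E_{(2)}-E_{(1)}H,$$
which implies
$$\|X_2-T_1H\|+\|T_2\|\lesssim1/\kappa.\tag{5.14}$$

We next show that, with $g=d^{-1/2}\mathbf 1\in\mathbb R^d$,
$$\langle a_1,E_{(2)}g\rangle\gtrsim\nu,\tag{5.15}$$
with a constant independent of $\zeta$. The left side is the sum of the entries of $E_{(2)}$ divided by $\sqrt{nd}$. Each entry of $E$ is the sum of the errors of the multiplications and additions that produced it, plus a positive pivot times the error of the division. All these terms are nonnegative, so we may keep any subset of them.

*Pairwise summation.* The matrices $A^TQ_{(1)}=(I+A^TE_{(1)})T_1^{-1}$ and $X_2H^T$ have diagonal entries $1+O(\zeta)$. Hence each column of $Q_{(1)}$ has $\ell_1$-norm at least $\sqrt n/2$, and each row of $X_2$ has $\ell_1$-norm at least $\sqrt d/2$. The multiplications in step 3 therefore contribute at least $u\,d^{3/2}\sqrt n/16$ to the sum of the entries. This gives (5.15) with $\nu=mu$.

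*Left-to-right summation.* Column $j$ of $T_1$ has norm $1+O(\zeta)$ and diagonal entry $1+O(\zeta)$. Its first $j-1$ entries thus have norm $O(\sqrt\zeta)$, and by (5.14) the same is true for $X_2$. Consider the first $j-1$ vector additions in step 3 for column $j$ of the second block. By Lemma 5.2, the result of each, before rounding, is within $O(\sqrt\zeta)$ of $a_j$. Its $\ell_1$-norm is therefore at least $\sqrt n/2$. Summed over $j$, these additions contribute at least $u\,d(d-1)\sqrt n/16$. This gives (5.15) with $\nu=m^{3/2}u$.

Since $\|W\|_F\le2\sqrt m$, inequality (5.15) already proves the bound on $\|W-QR\|_F$.

For $\Delta$, note that the sketching errors in (3.3) are now $O(u)\|v\|$. Using (5.8), (5.11) and (A3), we get
$$S_{(2)}T_2=Y^0_{(2)}+\Theta E_{(2)}+F,\qquad\|F\|_F\lesssim u\sqrt m=\nu/\tau.$$
We also have $s_1^TY^0_{(2)}=0$ and $\|s_1-\Theta a_1/r_{11}\|\lesssim u$. Both $a_1$ and $E_{(2)}g$ lie in $V$, so sketching changes their inner product by at most $\zeta\|E_{(2)}g\|\lesssim\zeta\nu$. Therefore
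$$s_1^TS_{(2)}T_2\,g\ge r_{11}^{-1}\langle a_1,E_{(2)}g\rangle-O(\zeta+u+1/\tau)\,\nu\gtrsim\nu$$
for small $\zeta$ and large $m$. The left side is at most $\Delta\|T_2\|\lesssim\Delta/\kappa$. Hence $\Delta\gtrsim\nu\kappa$. ∎

**Proof of Proposition 3.7.** Split the first $n_0$ coordinates into $N$ groups of size $t$. Let the $j$-th vector have entries $1,2,\dots,2^{t-1}$ on the $j$-th group and zeros elsewhere. Every partial sum in its sketch is an integer of magnitude below $2^t$, and the scaling is by a power of two. So the sketch is exact.

The number $\sum_{r<t}\pm2^r$ determines its signs. The $N$ sketches thus reveal the matrix $\Theta_0$ formed by the first $n_0$ columns of $\Theta$.

Let $M=\Theta_0^T\Theta_0-I$. The variables $M_{j1}^2$, $2\le j\le n_0$, are independent, with mean $1/k$ and variance at most $2/k^2$. By Chebyshev's inequality,
$$\|M\|^2\ge\sum_{j\ge2}M_{j1}^2\ge\frac{n_0-1}{2k}$$
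with probability at least $1-8/(n_0-1)$.

Take a unit eigenvector of $M$ whose eigenvalue has modulus $\|M\|$, and round it to obtain $v$. With $u=2^{-t}\le1/16$,
$$|v^TMv|\ge(1-2u-u^2)\|M\|\ge\tfrac12\|M\|\|v\|^2.$$
Padding $v$ with zeros completes the proof. ∎

## 6. Concluding remarks

The stability of RBGS at a working precision independent of $n$ follows from the randomness of the sketch and the finite word length. It does not require rounding errors to behave randomly. For Rademacher sketches with $k\gtrsim(mb+\ell)\ell$ and accurate accumulation, the worst-case loss of orthogonality under Assumptions 3.1 has exact order $mu\operatorname{cond}(W)$ with pairwise summation, and $m^{3/2}u\operatorname{cond}(W)$ with left-to-right summation. The same sketch size embeds the computed Krylov space.

Several questions remain. We have not optimized the constants, and we have analyzed only the two sketched Cholesky options for step 4. The lower bound of Proposition 3.4 uses a biased arithmetic, so rounding to nearest may admit a better estimate. Logarithmic factors separate Theorem 3.6 from Proposition 3.7. Finally, the rows of an SRHT are dependent, and Theorem 3.6 does not apply to them. We do not know whether the exponent $3/2$ is optimal for that transform, or whether $\widetilde O(mb)$ of its rows embed the computed Krylov space.
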